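# The Price of Data Poisoning in a Network: Dimension-Free Decentralized Optimization When Only Neighbors Are Similar

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how accurately a network can minimize the average of its local functions after some of them have been poisoned, assuming only that neighboring nodes have similar gradients. The answer is governed by an electrical quantity: the energy needed to drain one unit of current from every attacked node when no node can absorb half a unit. We give a polynomial-time decentralized algorithm whose error is proportional to the square root of this energy. The guarantee holds on every connected undirected network, for all attacked sets simultaneously, and is independent of the dimension. We prove a converse for every attacked set. When each neighborhood has an attack-free majority, the error is of optimal order and depends on neither the dimension nor the spectral gap. For arbitrarily placed attacks, the minimax error is determined by exit times of the random walk on the network.**

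***Index Terms*—Data poisoning, decentralized optimization, electrical networks, robust mean estimation.**

## I. Introduction

Consider $p$ nodes that wish to minimize the average of their local functions on $\mathbb R^n$. An adversary replaces some of these functions, while every node continues to follow the protocol. Mao, Data, Diggavi, and Tabuada [1] formulated this problem and asked how well the original minimizer can be approximated. Their answer requires every neighborhood to have an attack-free majority, and any two local gradients to be within distance $\kappa$, however far apart the nodes are.

Both requirements are restrictive in a large sparse network. Data that change gradually from node to node can change greatly across the network. Even randomly placed attacks will capture some neighborhoods. Moreover, $\kappa$ typically grows like $\sqrt n$. This article removes all three restrictions and determines how the attainable accuracy depends on the network and on the location of the attack.

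### A. Existing Work

Earlier work falls into three classes, according to how it uses the network.

*Class one: Filtering within neighborhoods.* Besides [1], this class contains Byzantine-resilient methods [2], [3] and robust gossip [4], [5]. They restrict the attack in each neighborhood or require strong connectivity. Their errors are expressed through the spread of the local minimizers or through Euclidean norms of gradient differences. If the poisoned gradients are bounded, plain averaging also has guarantees [6]. We assume no such bound.

*Class two: Filtering all gradients together.* High-dimensional robust mean estimation [7], [8], [9] removes the factor $\sqrt n$. Under a unit covariance bound, an attacked fraction $\epsilon$ causes error $O(\sqrt{\epsilon/(1-2\epsilon)})$, which is optimal and attainable in polynomial time [10]. Robust aggregation of all gradients is also the basis of server-based methods [11], [12]. These rules ignore where a gradient comes from. Example 2 shows that this can cost a factor of order $p$.

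*Class three: Using smoothness over the graph.* Similarity between neighbors is a standard model in multitask learning [13]. Convex programs combining absolute deviations with a graph penalty have been used to remove outliers [14] and to obtain robust consensus [16]. Exact outlier removal for the Laplacian energy is NP-hard [15]. We know of no result in this class that gives dimension-free error, or matching bounds on general graphs, under adversarial replacement of nodes.

### B. Our Contributions

Let $\sigma^2$ bound the mean square difference between neighboring gradients in each direction, and let $\nu$ be the strong convexity or Polyak–Łojasiewicz (PL) constant. To an attacked set $B$ and a capacity $\beta\le 1/2$ we associate a *discharge cost* $\rho_\beta(B)$ (Definition 2).

1) For any $\beta<1/2$, we give a polynomial-time decentralized algorithm with limiting error at most
$$\frac{600}{(1-2\beta)^2}\,\frac{\sigma\rho_\beta(B)}{\nu}$$
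for every $B$ with $|B|\le\beta p$ (Theorem 1). The algorithm is told neither $B$ nor its cost.

2) Every $B$ has a twin $B'$, no larger and at most three times as costly, such that every algorithm has error at least $2\sigma\rho_{1/2}(B)/\nu$ against one of the two (Theorem 2).

3) We evaluate the cost for three attack models (Proposition 2). Under the model of [1], the error has the optimal order $\sigma\sqrt{|B|/p}/\nu$ on every connected network. The same order holds for random attacks when the edge weights are bounded below. For arbitrary attacks, it holds exactly on small-set expanders.

Robust mean estimation under bounded covariance is the special case of the complete graph. Table I compares the guarantees.

**TABLE I.** Gradient estimation error for a fixed $\beta<1/2$. Here $\gamma$ is the spectral gap and $\tau$ is the exit-time profile (10).

| | [1] | [8], [9], [10] | This article |
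|---|---|---|---|
| Similarity used | All pairs, in norm | Global covariance | Neighbors, in each direction |
| Attacked weight $\epsilon$ per neighborhood | $O(\epsilon\kappa)$ | $O(\sigma\sqrt{\epsilon/\gamma})$ | $O(\sigma\sqrt\epsilon)$ |
| Random fraction $\epsilon$, weights bounded below | No guarantee | $O(\sigma\sqrt{\epsilon/\gamma})$ | $O(\sigma\sqrt\epsilon)$ |
| Any $b$ nodes | No guarantee | $O(\sigma\sqrt{b/(p\gamma)})$ | $O(\sigma\sqrt{\tau(b/\beta)})$ |

Several ingredients are borrowed. The potential behind $\rho_\beta$ is the odometer of the divisible sandpile [17]. Clipping in gossip appears in [4]. Our fusion rule is covariance intersection [18]. The idea of re-estimating in poorly determined directions comes from [7]. We select these directions by matrix multiplicative weights [19], used for robust means in [20].

### C. Article Organization

Section II states the problem. Section III gives the optimization algorithm, and Section IV its gradient estimator. Section V contains the main results, Section VI gives examples, and Section VII concludes. The proofs are in the Appendix.

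## II. Preliminaries

### A. Notation

The set of nodes is $S$, with $|S|=p$. The network has a symmetric, doubly stochastic weight matrix $\mathbf A=(a_{ij})$ and Laplacian $\mathcal L=I-\mathbf A$. The second smallest eigenvalue of $\mathcal L$ is $\gamma$.

A *field* assigns a scalar, vector, or matrix to each node. Operations on fields are nodewise, and $\langle u\rangle=p^{-1}\sum_i u_i$. The *energy* of a scalar or vector field is
$$\mathcal E(u)=\frac1{2p}\sum_{i,j}a_{ij}(u_i-u_j)(u_i-u_j)^T .$$
For a vector field this is an $n\times n$ matrix. Scalar fields satisfy $\mathcal E(\varphi)=\langle\varphi\,\mathcal L\varphi\rangle$ and
$$\langle\psi\,\mathcal L\varphi\rangle\le\sqrt{\mathcal E(\psi)\mathcal E(\varphi)},\qquad \gamma\big\langle(\varphi-\langle\varphi\rangle)^2\big\rangle\le\mathcal E(\varphi).\tag{1}$$
For $M\succeq0$, write $\|v\|_M=\sqrt{v^TMv}$. The triangle inequality gives, for vector fields $\theta,g$,
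$$\sqrt{\mathcal E(\|\theta-g\|_M)}\le\sqrt{\operatorname{tr}M\mathcal E(\theta)}+\sqrt{\operatorname{tr}M\mathcal E(g)}.\tag{2}$$

### B. Problem Formulation

*Definition 1 ([1]):* Node $i$ initially holds a differentiable function $f_i:\mathbb R^n\to\mathbb R$. After an attack, all nodes must approximate a minimizer of the original average $f=p^{-1}\sum_i f_i$, using their current functions and messages from their neighbors.

### C. Attack Model

An omniscient adversary selects $S_b\subset S$ and may replace $f_i$, for $i\in S_b$, by any differentiable $\tilde f_i$. Elsewhere $\tilde f_i=f_i$. All nodes execute the protocol correctly. We measure the attack as follows.

*Definition 2 (Discharge cost):* For $B\subset S$ and $0<\beta\le1/2$, let $\rho_\beta(B)$ be the least $\rho\ge 0$ such that
$$\langle\mathbf 1_B\varphi\rangle\le\beta\langle\varphi\rangle+\rho\sqrt{\mathcal E(\varphi)}\quad\text{for all }\varphi\ge0.\tag{3}$$
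If there is none, set $\rho_\beta(B)=\infty$.

Suppose the network is connected and $|B|\le\beta p$. Then $\langle(\mathbf 1_B-\beta)\varphi\rangle\le\langle\mathbf 1_B(\varphi-\langle\varphi\rangle)\rangle$, so (1) gives
$$\rho_\beta(B)\le\sqrt{|B|/(p\gamma)}.\tag{4}$$
The cost is often much smaller than this bound.

*Lemma 1:* On a connected network, if $|B|<\beta p$, there is a field $\varphi\ge0$ with $\mathcal L\varphi\ge\mathbf 1_B-\beta$, and with equality wherever $\varphi>0$. Moreover,
$$\rho_\beta(B)^2=\mathcal E(\varphi)=\langle(\mathbf 1_B-\beta)\varphi\rangle .$$

To interpret the lemma, regard $a_{ij}$ as a conductance. Inject one unit of current at each node of $B$, and let each node absorb at most $\beta$ units. Then $\varphi$ is the voltage and $p\rho_\beta(B)^2$ is the dissipated power.

### D. Assumptions

*Assumption 1:* The network is connected, and $\mathbf A$ is symmetric and doubly stochastic.

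*Assumption 2:* For every $x$, the original gradient field $g_i=\nabla f_i(x)$ satisfies $\mathcal E(g)\preceq\sigma^2I_n$, where $\sigma>0$.

*Assumption 3:* The function $f$ is $L$-smooth, has a nonempty set $X^*$ of minimizers, and satisfies the PL inequality $\|\nabla f(x)\|_2^2\ge2\nu(f(x)-\min f)$.

Assumption 3 includes smooth $\nu$-strongly convex functions. Assumption 2 is used only at the iterates. It involves only neighbors, only an average over edges, and only one direction at a time. The similarity assumption of [1] implies it with $\sigma=\kappa/\sqrt2$.

From now on, fix $\beta<1/2$, assume $|S_b|\le\beta p$, and write
$$\eta=1-2\beta,\qquad\rho=\rho_\beta(S_b).$$

## III. RFGD Algorithm

Resilient fusion gradient descent (RFGD) applies gradient steps to the estimates produced by the clipped smoothing and fusion (CSF) algorithm of Section IV.

**Algorithm 1: RFGD.** All nodes start at the same $x[0]$. For $t=0,1,\ldots$:

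1. Node $i$ computes $y_i=\nabla\tilde f_i(x[t])$.
2. The nodes compute $\hat\mu[t]=\mathrm{CSF}(y)$.
3. Each node sets $x[t+1]=x[t]-\hat\mu[t]/L$.

The nodes know $p,\gamma,\beta,\sigma$, and $L$. Because they follow the protocol, they can compute network-wide sums and maxima along a spanning tree, and medians by distributed selection [21]. They therefore hold identical iterates. We work in exact arithmetic, including for inverses and exponentials of $n\times n$ matrices.

## IV. CSF Algorithm

In this section, $g$ is a vector field with $\mathcal E(g)\preceq\sigma^2I_n$, and $y=g$ outside $S_b$. The goal is to estimate $\langle g\rangle$ from $y$.

### A. Algorithm Description

The basic routine, $\mathrm{Smooth}(y,\theta^0,M,h,K)$, starts at $\theta^0$ and repeats the following update $K$ times at all nodes:
$$z_i=\frac12\Big(\theta_i+\sum_ja_{ij}\theta_j\Big),\qquad\theta_i\leftarrow z_i+\min\Big\{1,\frac h{\|y_i-z_i\|_M}\Big\}(y_i-z_i).\tag{5}$$
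A node averages with its neighbors and then moves at most $h$ toward its own datum.

A *trial* applies this routine first to the gradients and then to the sizes of the residuals. The two runs are network analogs of the median and the median absolute deviation.

**Algorithm 2: Trial$(y,M,h,s)$,** where $M\succ0$, $\operatorname{tr}M=1$, and $h,s>0$.

1. Let $m^0$ be a coordinatewise median of $y$. Set $\theta=\mathrm{Smooth}(y,m^0,M,h,K_1)$, with $K_1=\lceil6n/(\eta\gamma)\rceil$.
2. Set $e_i=y_i-\theta_i$ and $r_i=\|e_i\|_M$.
3. Set $\varphi=\mathrm{Smooth}(r,0,1,h,K_2)$, with $K_2=\lceil8ps^2/(h^2\eta^3)\rceil$. Let $z$ be the average in its last update, and $\Delta$ the last increment of $\varphi$.
4. Set $w=\frac12+\frac{\varphi-z}{2h}\in[0,1]^S$ and $Q=\langle(1-w)ee^T/r\rangle$, with $0/0=0$.
5. Accept if
$$\operatorname{tr}M\mathcal E(\theta)\le12s^2,\quad\operatorname{tr}MQ\le\frac{2s^2}{h\eta},\quad\mathcal E(\varphi)\le\frac{16s^2}\eta,\quad\|\Delta\|_\infty\le\frac{h\eta}2.\tag{6}$$
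6. Output $m=\langle\theta\rangle$ and $\Sigma=I_n+\dfrac{\mathcal E(\theta)}{12s^2}+\dfrac{h\eta}{2s^2}Q$.

An accepted trial places $\langle g\rangle$ in an ellipsoid with center $m$ and shape $\Sigma$. This ellipsoid may be long in some directions. Later trials emphasize those directions.

**Algorithm 3: CSF$(y)$.**

1. If $\mathcal E(y)\preceq\sigma^2I_n$, output $\langle y\rangle$ and stop.
2. Set $Z_0=0$ and $T=\lceil12\ln(2n)\rceil$. For $k=1,\ldots,T$:
   - Set $M_k=e^{-Z_{k-1}}/\operatorname{tr}e^{-Z_{k-1}}$.
   - Starting from $h=\sigma\sqrt p/4$, halve $h$ until Trial$(y,M_k,h,\sigma)$ accepts. Call its output $(m_k,\Sigma_k)$.
   - Set $Z_k=Z_{k-1}+\Sigma_k^{-1}$.
3. Output $\hat\mu=Z_T^{-1}\sum_k\Sigma_k^{-1}m_k$.

### B. Performance

We first show that a trial is eventually accepted.

*Lemma 2:* If $s\ge\sigma$ and $h\rho\le s/4$, the trial accepts.

Next, every accepted trial is informative, whatever values the adversary supplied.

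*Lemma 3:* An accepted trial satisfies $\Sigma\succeq I_n$, $\operatorname{tr}M\Sigma\le3$, and $\|m-\langle g\rangle\|_{\Sigma^{-1}}\le R$, where
$$R=\frac4\eta\left[\frac{2s^2}{h\eta}+\Big(\rho+\frac s{h\sqrt\eta}\Big)\sqrt{12s^2+\sigma^2}\right].\tag{7}$$

Finally, logarithmically many ellipsoids control all directions.

*Lemma 4:* Suppose that $\Sigma_k\succeq I_n$, $\operatorname{tr}M_k\Sigma_k\le3$, and $\|m_k-\langle g\rangle\|_{\Sigma_k^{-1}}\le R$ for every $k$. Then $\|\hat\mu-\langle g\rangle\|_2\le3R$.

*Proposition 1:* The output of CSF satisfies
$$\|\hat\mu-\langle g\rangle\|_2\le600\,\sigma\rho/\eta^2.\tag{8}$$
CSF makes $O(\log(2n)\log(2p/\gamma))$ trials. Each uses $O((n+p)/(\gamma\eta^3))$ exchanges of vectors between neighbors, one coordinatewise median, and a constant number of network-wide sums and maxima of at most $n^2$ entries.

*Remark 1:* Knowledge of $\sigma$ can be replaced by a bound $\rho_0\ge\rho$, with $\rho_0>0$. Omit line 1 of CSF. For each $k$, start at any $s_0>0$ and double $s$, keeping $h=s/(4\rho_0)$, until the trial accepts. Lemma 2 gives $s\le\max\{s_0,2\sigma\}$. Lemmas 3 and 4 then bound the error by $306\rho_0\max\{s_0,2\sigma\}/\eta^2$.

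## V. Performance of the RFGD Algorithm

We now state the main result.

*Theorem 1:* Let Assumptions 1–3 hold and let $0<\beta<1/2$. For every attack with $|S_b|\le\beta p$, the common iterates of RFGD satisfy
$$\operatorname{dist}(x[t],X^*)\le\sqrt{\frac L\nu}\Big(1-\frac\nu L\Big)^{t/2}\operatorname{dist}(x[0],X^*)+\frac{600}{(1-2\beta)^2}\frac{\sigma\rho_\beta(S_b)}\nu.\tag{9}$$

The converse applies even to randomized, centralized algorithms that see all the functions $\tilde f_i$. To state it, define, for $1\le k<p$,
$$\tau(k)=\max\left\{\frac{\langle\varphi\rangle^2}{\mathcal E(\varphi)}:\ \varphi\ge0,\ 1\le|\operatorname{supp}\varphi|\le k\right\}.\tag{10}$$
For support contained in $U$, the maximum is $p^{-1}\mathbf 1^T(I-\mathbf A_{UU})^{-1}\mathbf 1$. This is the expected exit time from $U$ of the random walk started at a uniformly chosen node of $S$.

*Theorem 2:* Fix a network satisfying Assumption 1, a dimension $n\ge1$, and $\sigma,\nu>0$. For every algorithm, each of the following lower bounds on the expected error holds on some instance that satisfies Assumptions 2 and 3 and has $\nu$-strongly convex quadratic local functions.

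1) Let $0<|B|<p/2$. There is a set $B'$, depending only on $B$ and the network, with $|B'|\le|B|$ and $\rho_\beta(B')\le3\rho_\beta(B)$ for all $\beta\le1/2$, such that the error is at least $2\sigma\rho_{1/2}(B)/\nu$ with $S_b\in\{B,B'\}$.

2) For any proper subset $B$ of $S$, the error is at least $\sigma\sqrt{|B|/p}/\nu$ with $S_b=B$, even if $B$ is revealed.

3) For any integer $1\le b<p/2$, the error is at least $\sigma\sqrt{\tau(2b)}/\nu$ with $|S_b|\le b$.

The next result makes Theorem 1 explicit.

*Proposition 2:* Under Assumption 1, the following hold.

1) *Local attacks.* If $\mathbf A^k\mathbf 1_B\le\beta$ at every node for some integer $k\ge1$, then $\rho_\beta(B)^2\le k|B|/p$.

2) *Arbitrary attacks.* If $1\le|B|\le b<\beta p$, then $\rho_\beta(B)^2\le\tau(b/\beta)$.

3) *Random attacks.* Suppose the network has a spanning tree with weights at least $a_0$, and each node belongs to $B$ independently with probability $\epsilon<\beta$. Put $\delta=\beta-\epsilon$. Then $\Pr(|B|>\beta p)\le e^{-2\delta^2p}$, and
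$$\mathbb E\big[\rho_\beta(B)^2\,\mathbf 1\{|B|\le\beta p\}\big]\le\frac{2\epsilon}{a_0\delta^6}.$$

In part 3, the adversary still chooses the replacement functions with full knowledge. Part 1, with $k=1$ and $\beta=\epsilon$, is the attack model of [1]. Together with Theorems 1 and 2, it gives the following.

*Corollary 1:* Suppose $\sum_{i\in S_b}a_{ij}\le\epsilon<1/2$ for every $j$. On every network satisfying Assumption 1 and in every dimension, RFGD with $\beta=\epsilon$ has limiting error at most
$$\frac{600}{(1-2\epsilon)^2}\frac\sigma\nu\sqrt{\frac{|S_b|}p}\ \le\ \frac{600}{(1-2\epsilon)^2}\frac{\sigma\sqrt\epsilon}\nu .$$
No algorithm, even one that knows $S_b$, can improve the first bound by more than the factor $600/(1-2\epsilon)^2$.

*Remark 2:* For $b$ arbitrary attacked nodes, Theorem 2 gives the minimax error within a factor of two. Indeed, an exhaustive search can find a field $\theta$ with $\mathcal E(\theta)\preceq\sigma^2I_n$ that differs from $y$ on at most $b$ nodes. Then $\theta-g$ is supported on at most $2b$ nodes, and (2) and (10) give $\|\langle\theta-g\rangle\|_2\le2\sigma\sqrt{\tau(2b)}$. Appendix F converts this into an optimization bound.

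RFGD runs in polynomial time but has $b/\beta$ in place of $2b$. This slack, like the gap between $\rho_\beta$ and $\rho_{1/2}$, can matter on networks with a sharp bottleneck at that size.

*Remark 3:* The rate $\sqrt\epsilon$ is unavoidable under a second-moment assumption. If instead $\|g_i-g_j\|_2\le\kappa$ on every edge, the linear rate of [1] survives under the attack model of Corollary 1. Let $\theta$ minimize $\langle\|y-\theta\|_2\rangle$ among fields obeying this edge bound, and put $d=\|\theta-g\|_2$. Comparison with $g$ gives
$$\langle d\rangle\le2\langle\mathbf 1_{S_b}d\rangle=2\langle(\mathbf A\mathbf 1_{S_b})d\rangle+2\langle\mathbf 1_{S_b}\mathcal Ld\rangle\le2\epsilon\langle d\rangle+4\epsilon\kappa .$$
Hence $\|\langle\theta-g\rangle\|_2\le4\epsilon\kappa/(1-2\epsilon)$.

## VI. Examples

*Example 1 (Which networks tolerate concentrated attacks?):* Let
$$\Phi(U)=\frac1{|U|}\sum_{i\in U,\,j\notin U}a_{ij},\qquad\Phi_k=\min_{1\le|U|\le k}\Phi(U).$$
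Suppose $\varphi\ge0$ is supported on at most $k$ nodes. The usual Cheeger argument, which integrates over the level sets of $\varphi^2$, gives
$$\Phi_k\langle\varphi^2\rangle\le\frac1{2p}\sum_{i,j}a_{ij}|\varphi_i^2-\varphi_j^2|\le\sqrt{2\mathcal E(\varphi)\langle\varphi^2\rangle}.$$
Since $\langle\varphi\rangle^2\le(k/p)\langle\varphi^2\rangle$, we obtain $\tau(k)\le2k/(p\Phi_k^2)$. Taking $\varphi=\mathbf 1_U$ gives $\tau(|U|)\ge|U|/(p\Phi(U))$. Thus the ideal profile $\tau(k)=O(k/p)$ holds for all $k\le k_0$ if and only if $\Phi_{k_0}=\Omega(1)$.

On the torus of fixed dimension $q$, with weights $1/(2q+1)$, one has $\Phi_k=\Omega(k^{-1/q})$ for $k\le p/2$ [24]. A pyramid supported on a cube of $\Theta(k)$ nodes has mean $\Theta(k^{1+1/q}/p)$ and energy $\Theta(k/p)$. Hence $\tau(k)=\Theta(k^{1+2/q}/p)$. For $b\le p/6$, RFGD with $\beta=1/3$ therefore attains the minimax order
$$\frac\sigma\nu\sqrt{\frac bp}\;b^{1/q}.$$

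*Example 2 (The cost of ignoring the network):* Take a ring with $p=12m$ nodes and weights $1/3$. Place the values $1,\ldots,m,m,\ldots,1$ around it in runs of length two. Continue with $-1,\ldots,-m,-m,\ldots,-1$ in runs of length four. Multiply by $\sigma$ to obtain $g$. Then $\mathcal E(g)\le\sigma^2$ and $\langle g\rangle=-\sigma(m+1)/6$.

Reverse the sign at the first node of each negative run. Every neighborhood has attacked weight at most $1/3$, and each of the $2m$ values now occurs six times. The same multiset results from attacking $-g$ at the same nodes. Every permutation-invariant rule applied to the $p$ gradients therefore has error at least $\sigma p/72$ on one of these two instances. The error of CSF is $O(\sigma)$ on both.

## VII. Conclusion

When only neighbors are similar, the damage caused by data poisoning is governed by the discharge cost of the attacked set. One polynomial-time decentralized algorithm adapts to this cost in every dimension, and a converse holds for every attacked set.

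We have not optimized the constants, the dependence on $1-2\beta$, or the communication, which includes $n\times n$ matrices. We leave open whether $b/\beta$ can be replaced by $2b$ in polynomial time on all networks.

## Appendix

### A. Proof of Lemma 1 in Section II

Maximize $\langle(\mathbf 1_B-\beta)\varphi\rangle-\mathcal E(\varphi)/2$ over $\varphi\ge0$. By (1), the objective is at most
$$-(\beta-|B|/p)\langle\varphi\rangle+\sqrt{\mathcal E(\varphi)/\gamma}-\mathcal E(\varphi)/2,$$
so a maximizer exists. Its optimality conditions are $\mathcal L\varphi\ge\mathbf 1_B-\beta$, with equality where $\varphi>0$. Multiplying by $\varphi$ gives $\mathcal E(\varphi)=\langle(\mathbf 1_B-\beta)\varphi\rangle$.

For any $\psi\ge0$,
$$\langle(\mathbf 1_B-\beta)\psi\rangle\le\langle\psi\,\mathcal L\varphi\rangle\le\sqrt{\mathcal E(\varphi)\mathcal E(\psi)},$$
with equality at $\psi=\varphi$. Hence $\rho_\beta(B)^2=\mathcal E(\varphi)$. ∎

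### B. Proof of Lemma 2 in Section IV

*Initialization.* In each coordinate, at least $\eta p/2$ attack-free values are at least the median, and at least as many are at most the median. By (1), each coordinate of $g$ has variance at most $s^2/\gamma$. Thus $\|m^0-\langle g\rangle\|_2^2\le2ns^2/(\eta\gamma)$. Since $\operatorname{tr}M=1$,
$$\langle\|g-m^0\|_M^2\rangle\le\frac{s^2}\gamma+\frac{2ns^2}{\eta\gamma}\le\frac{3ns^2}{\eta\gamma}.$$

*First run.* Equip vector fields with the Hilbert norm $|u|^2=\langle\|u\|_M^2\rangle$. Update (5) is the proximal gradient step of length one for
$$F(\theta)=h\langle\|y-\theta\|_M\rangle+\tfrac14\operatorname{tr}M\mathcal E(\theta).$$
The smooth term has gradient $\mathcal L\theta/2$, which is $1$-Lipschitz. The proximal gradient inequality [22, Lemma 2.3] states that, for every field $u$,
$$F(\theta^{k+1})-F(u)\le\tfrac12\big(|\theta^k-u|^2-|\theta^{k+1}-u|^2\big).$$
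Taking $u=\theta^k$ shows that $F(\theta^k)$ is nonincreasing. Taking $u=g$ and summing gives
$$F(\theta)\le F(g)+\frac{|g-m^0|^2}{2K_1}\le F(g)+\frac{s^2}4.$$

Put $d=\|\theta-g\|_M$ and $E=\operatorname{tr}M\mathcal E(\theta)$. The difference $\|y-\theta\|_M-\|y-g\|_M$ equals $d$ outside $S_b$ and is at least $-d$ on $S_b$. Hence
$$h\big(\langle d\rangle-2\langle\mathbf 1_{S_b}d\rangle\big)+E/4\le s^2/2 .$$
Apply (3) to $d$, and use (2) and $h\rho\le s/4$:
$$h\eta\langle d\rangle+\frac E4\le\frac{s^2}2+\frac s2(\sqrt E+s)\le\frac{3s^2}2+\frac E8 .$$
Therefore
$$E\le12s^2,\qquad h\langle d\rangle\le\frac{3s^2}{2\eta}.\tag{11}$$

*Second run.* Let $\bar{\mathbf A}=(I+\mathbf A)/2$. The scalar update returns the median of $z_i-h$, $r_i$, and $z_i+h$. It is order preserving and nonexpansive in the maximum norm. The run starts at zero and $r\ge0$, so the iterates are nondecreasing and the maximum norms of their increments are nonincreasing. In particular,
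$$\varphi\ge0,\qquad\Delta\ge0,\qquad K_2\|\Delta\|_\infty\le p\langle\varphi\rangle.\tag{12}$$
Since $z=\bar{\mathbf A}(\varphi-\Delta)$, we have, for any parameters of the trial,
$$w=\frac12+\frac{\mathcal L\varphi}{4h}+\frac{\bar{\mathbf A}\Delta}{2h}.\tag{13}$$
Thus $h\langle w\varphi\rangle\ge h\langle\varphi\rangle/2+\mathcal E(\varphi)/4$.

If $r_i>\varphi_i$ then $w_i=1$, and if $r_i<\varphi_i$ then $w_i=0$. Also $r=d$ outside $S_b$. Consequently,
$$(1-w)r+w\varphi=\min\{r,\varphi\}\le d+\mathbf 1_{S_b}\varphi .$$
Average this inequality and note that $\langle(1-w)r\rangle=\operatorname{tr}MQ$. By (3) and (11),
$$h\operatorname{tr}MQ+\frac{h\eta}2\langle\varphi\rangle+\frac{\mathcal E(\varphi)}4\le\frac{3s^2}{2\eta}+\frac s4\sqrt{\mathcal E(\varphi)}\le\frac{2s^2}\eta+\frac{\mathcal E(\varphi)}8 .$$
This proves the second and third conditions in (6). It also gives $\langle\varphi\rangle\le4s^2/(h\eta^2)$, so (12) and the choice of $K_2$ prove the fourth. The first is in (11). ∎

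### C. Proof of Lemma 3 in Section IV

The statements $\Sigma\succeq I_n$ and $\operatorname{tr}M\Sigma\le3$ follow from the definition of $\Sigma$ and (6).

Fix $v\in\mathbb R^n$ and put $\psi=|v^T(\theta-g)|$. Outside $S_b$ we have $\psi=|v^Te|$. Since $0\le w\le1$,
$$\langle\psi\rangle\le\langle(1-w)|v^Te|\rangle+\langle w\psi\rangle+\langle\mathbf 1_{S_b}\psi\rangle.\tag{14}$$
We bound the three terms. By Cauchy–Schwarz and (6),
$$\langle(1-w)|v^Te|\rangle\le\sqrt{(\operatorname{tr}MQ)\,v^TQv}\le\frac{2s^2}{h\eta}\|v\|_\Sigma .$$
By (13), (1), and (6),
$$\langle w\psi\rangle\le\Big(\frac12+\frac\eta4\Big)\langle\psi\rangle+\frac s{h\sqrt\eta}\sqrt{\mathcal E(\psi)} .$$
By (3),
$$\langle\mathbf 1_{S_b}\psi\rangle\le\Big(\frac12-\frac\eta2\Big)\langle\psi\rangle+\rho\sqrt{\mathcal E(\psi)} .$$
Finally, (2) with the matrix $vv^T$ gives
$$\sqrt{\mathcal E(\psi)}\le\sqrt{v^T\mathcal E(\theta)v}+\sigma\|v\|_2\le\sqrt{12s^2+\sigma^2}\,\|v\|_\Sigma .$$
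Substituting in (14) yields $\langle\psi\rangle\le R\|v\|_\Sigma$. Hence $|v^T(m-\langle g\rangle)|\le R\|v\|_\Sigma$ for every $v$. Take $v=\Sigma^{-1}(m-\langle g\rangle)$. ∎

### D. Proof of Lemma 4 in Section IV

Put $P_k=\Sigma_k^{-1}$, so that $0\prec P_k\preceq I_n$. Jensen's inequality in an eigenbasis of $\Sigma_k$ gives
$$\operatorname{tr}M_kP_k\ge1/\operatorname{tr}M_k\Sigma_k\ge1/3.$$
We use the Golden–Thompson inequality, $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric $X,Y$, together with $e^{-P_k}\preceq I_n-(1-e^{-1})P_k$. These give
$$\operatorname{tr}e^{-Z_k}\le\Big(1-\frac{1-e^{-1}}3\Big)\operatorname{tr}e^{-Z_{k-1}}\le e^{-1/5}\operatorname{tr}e^{-Z_{k-1}} .$$
Thus $\lambda_{\min}(Z_T)\ge T/5-\ln n\ge T/9$.

Since $\sum_kP_k(m_k-\hat\mu)=0$,
$$TR^2\ge\sum_k\|m_k-\langle g\rangle\|_{P_k}^2=\sum_k\|m_k-\hat\mu\|_{P_k}^2+\|\hat\mu-\langle g\rangle\|_{Z_T}^2\ge\frac T9\|\hat\mu-\langle g\rangle\|_2^2 .\qquad∎$$

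### E. Proof of Proposition 1 in Section IV

Suppose CSF stops in line 1. For a unit vector $v$, the field $\psi=|v^T(y-g)|$ is supported on $S_b$, and $\mathcal E(\psi)\le4\sigma^2$ by (2). By (3), $(1-\beta)\langle\psi\rangle\le2\sigma\rho$. The error is therefore at most $4\sigma\rho$.

Otherwise $S_b$ is nonempty. Testing (3) on the indicator of one attacked node gives $\rho\ge1/(2\sqrt p)$, so the initial $h$ is at least $\sigma/(8\rho)$. By Lemma 2, $h$ is halved only while it exceeds $\sigma/(4\rho)$. Thus the halving terminates, and every trial has $\sigma/h\le8\rho$. In (7),
$$R\le4(16+9\sqrt{13})\,\sigma\rho/\eta^2\le200\,\sigma\rho/\eta^2 .$$
Lemma 4 gives (8).

For each $k$ there are at most $1+\log_2(2\rho\sqrt p)$ trials, and $K_2\le\lceil512p\rho^2/\eta^3\rceil$. The complexity bounds follow from (4). ∎

### F. Proof of Theorem 1 in Section V

Let $\xi$ bound the gradient estimation error. By Proposition 1, we may take $\xi=600\sigma\rho/\eta^2$. Smoothness gives
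$$f(x[t+1])\le f(x[t])-\frac{\|\nabla f(x[t])\|_2^2}{2L}+\frac{\xi^2}{2L}.$$
Applying the PL inequality and iterating, as in [1, Lemma 10], we obtain
$$f(x[t])-\min f\le(1-\nu/L)^t\big(f(x[0])-\min f\big)+\frac{\xi^2}{2\nu}.$$
Under Assumption 3,
$$\frac\nu2\operatorname{dist}(x,X^*)^2\le f(x)-\min f\le\frac L2\operatorname{dist}(x,X^*)^2,$$
where the first inequality is proved in [23]. Substituting and taking square roots gives (9). ∎

### G. Proof of Theorem 2 in Section V

We use the standard two-instance argument. Let $u\ge0$ be supported on $B\cup B'$, with $\mathcal E(u)\le\sigma^2$. Consider
$$f_i^\pm(x)=\frac\nu2\|x\|_2^2\pm u_ix_1 .$$
Both families satisfy Assumptions 2 and 3, and their minimizers are $2\langle u\rangle/\nu$ apart.

Present the algorithm with $f_i^-$ on $B$ and $f_i^+$ elsewhere. This input results from attacking $f^+$ on $B$, and also from attacking $f^-$ on $B'$. The expected error is therefore at least $\langle u\rangle/\nu$ in one of the two cases.

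*Part 1.* Take $\varphi$ from Lemma 1 with $\beta=1/2$, and let $U=\operatorname{supp}\varphi$. Outside $U$ we have $\mathcal L\varphi\le0$, whereas $\mathcal L\varphi\ge1/2$ on $B$. Hence $B\subset U$. Put $B'=U\setminus B$. Then
$$\mathbf 1_{B'}\le\mathbf 1_B-2\mathcal L\varphi ,$$
with equality on $U$. Averaging gives $|B'|\le|B|$. Multiplying by any $\psi\ge0$ and using (1) and (3) gives
$$\rho_\beta(B')\le\rho_\beta(B)+2\rho_{1/2}(B)\le3\rho_\beta(B).$$
Lemma 1 also gives $\langle\varphi\rangle\ge2\langle(\mathbf 1_B-\frac12)\varphi\rangle=2\rho_{1/2}(B)^2$. Choose $u=\sigma\varphi/\rho_{1/2}(B)$.

*Part 2.* For nonempty $B$, choose $B'=B$ and $u=\sigma\sqrt{p/|B|}\,\mathbf 1_B$. This is admissible because $\mathcal E(\mathbf 1_B)\le|B|/p$.

*Part 3.* Scale a maximizer in (10), with $k=2b$, to have energy $\sigma^2$. Split its support into two sets of at most $b$ nodes. ∎

### H. Proof of Proposition 2 in Section V

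Throughout, $\varphi\ge0$.

*Part 1.* The eigenvalues of $\mathbf A$ lie in $[-1,1]$, so $0\preceq I-\mathbf A^k\preceq k\mathcal L$. Also $\langle\mathbf 1_B(I-\mathbf A^k)\mathbf 1_B\rangle\le|B|/p$. By symmetry and Cauchy–Schwarz,
$$\langle\mathbf 1_B\varphi\rangle=\langle(\mathbf A^k\mathbf 1_B)\varphi\rangle+\langle\mathbf 1_B(I-\mathbf A^k)\varphi\rangle\le\beta\langle\varphi\rangle+\sqrt{k|B|/p}\,\sqrt{\mathcal E(\varphi)} .$$

*Part 2.* Let $U_t=\{\varphi>t\}$, and let $t_0\ge0$ be the least level with $|U_{t_0}|\le b/\beta$. Then
$$\langle(\mathbf 1_B-\beta)\varphi\rangle=\frac1p\int_0^\infty\big(|B\cap U_t|-\beta|U_t|\big)\,dt .$$
The integrand is negative for $t<t_0$ and at most $|U_t|$ afterward. The expression is thus at most $\langle(\varphi-t_0)_+\rangle$. Truncation does not increase energy, so (10) bounds this by $\sqrt{\tau(b/\beta)\mathcal E(\varphi)}$.

*Part 3.* The probability bound is Hoeffding's inequality. Number the nodes cyclically in depth-first order along the spanning tree. Let $\ell_i$ be the length of the tree path from $i$ to $i+1$. These paths use every tree edge twice, so
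$$\sum_i\ell_i\le2p,\qquad\sum_i\frac{(\varphi_i-\varphi_{i+1})^2}{\ell_i}\le\frac{2p\,\mathcal E(\varphi)}{a_0}.$$
Let $\chi=\mathbf 1_B$ and define
$$Y_{i,k}=\sum_{j=0}^{k-1}(\chi_{i-j}-\beta),\qquad W_i=\max_{0\le k<p}Y_{i,k}\ge0 .$$
If $|B|\le\beta p$, then $Y_{i,p}\le0$, and hence $\chi_i-\beta\le W_i-W_{i-1}$. Summation by parts gives
$$\sum_i(\chi_i-\beta)\varphi_i\le\sum_iW_i(\varphi_i-\varphi_{i+1}).$$
By Cauchy–Schwarz, on this event,
$$\rho_\beta(B)^2\le\frac2{a_0p}\sum_i\ell_iW_i^2.\tag{15}$$

Put $\lambda=4\delta<2$. Hoeffding's lemma gives
$$\omega:=\mathbb Ee^{\lambda(\chi_i-\beta)}\le e^{-2\delta^2}\le1-\delta^2 .$$
A positive $Y_{i,k}$ requires at least one attacked node, and $x^2\le e^x$ for $x\ge0$. Therefore
$$(Y_{i,k})_+^2\le\lambda^{-2}e^{\lambda Y_{i,k}}\sum_{j=0}^{k-1}\chi_{i-j}.$$
Taking expectations and summing over $k$,
$$\mathbb EW_i^2\le\frac{\epsilon e^\lambda}{\lambda^2}\sum_{k\ge1}k\omega^{k-1}\le\frac{e^2\epsilon}{16\delta^6}\le\frac\epsilon{2\delta^6}.$$
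Substitution in (15) completes the proof. ∎
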